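# Reaching the Quasicentral Path in Õ(k) Newton Systems from a Constant-Factor Guess with k Overestimated Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argáez, Mendez and Velázquez proved that the limit points of a linesearch Newton method guided by the quasicentral path solve a linear program, provided that the iterates are bounded. We replace this statement by iteration bounds governed by the error of the starting point. For their method we bound every inner loop explicitly and show that solvability alone gives convergence to the solution set.

Our main result concerns a reweighted inner loop for strictly feasible problems with $n$ variables. Suppose that a positive, possibly infeasible vector is within a factor $K$ of the central point $x(\mu)$, except in $k$ unknown entries that are too large by a factor of at most $R$. Given $k$, $K$ and $R$, the loop solves $O(K^6k\log^5(nKR))$ Newton systems and returns a well-centered feasible primal-dual pair with gap at most $n\mu$. From such starts, short-step methods can need order $\sqrt n$ steps, even when $k$, $K$ and $R$ are constant.

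**Keywords:** Interior-point methods, linear programming, quasicentral path, warm start, merit function.

## 1 Introduction

Primal-dual interior-point methods for linear programming have a mature theory, much of which is presented by Wright [16]. Most of them follow the central path. Building on Argáez and Tapia [2], Argáez, Mendez and Velázquez [1] follow a larger set, the quasicentral path, on which dual feasibility is not required. Assuming bounded iterates, they prove that the limit points of their inner loop lie on this set and that those of their outer loop are optimal [1, Theorems 6.1 and 6.2]. They do not bound the number of Newton steps.

The bounds known for other methods are mainly of two kinds. Those of the first kind grow as a power of the dimension. After Kojima, Megiddo and Mizuno [9] proved global convergence of an infeasible method, Mizuno [11] obtained $O(n\log(1/\epsilon))$ iterations from a sufficiently large start. The embedding of Ye, Todd and Mizuno [17] replaces $n$ by $\sqrt n$, and Lee and Sidford [10] reach the square root of the rank, up to logarithms. The warm starts of Yıldırım and Wright [18] absorb small changes in the data and then resume ordinary path following. A recent method [19] needs only logarithmically many iterations, but each of them solves a nonlinear equation.

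Bounds of the second kind depend on the error of the start $x^0$. From a feasible point, the damped Newton method approaches $x(\mu)$ in a number of steps at most proportional to

$$\sum_i\psi\big(x_i^0/x_i(\mu)\big),\qquad \psi(t)=t-1-\ln t;$$

see [13]. Dvurechensky and Nesterov [6] obtain the square root of this quantity, up to logarithms. Permenter [14] uses a symmetrized sum to analyze a log-domain Newton method from infeasible starts. These sums are of order $n$ when a fixed fraction of the entries is wrong by a factor of two. They are at least of order $R$ when one entry is too large by a factor $R$.

We improve the theory of [1] in two ways.

First, we bound the inner loop of the algorithm of [1] from any positive start, assuming only that the problem is solvable. For strictly feasible problems the bound has no explicit dependence on the dimension or on a condition number. It also removes the boundedness assumption from the convergence theorem.

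Second, we give an inner loop whose cost is governed by the number of badly wrong entries. Let the primal and dual problems be strictly feasible. Suppose that $x^0$ is within a factor $K$ of $x(\mu)$, except in $k$ unknown entries that are too large by a factor of at most $R$. Then $O(K^6k\log^5(nKR))$ Newton systems suffice. For constant $K$ and $R$ polynomial in $n$, this is $k$ times a power of $\log n$, which is $o(\sqrt n)$ whenever $k\le n^c$ with $c<1/2$. We know of no earlier bound for such starts that is polylogarithmic in both the dimension and $R$. We do not improve the worst-case bound from an arbitrary start.

Several ingredients come from earlier work. Doubling the weights of violated constraints is due to Clarkson [5]. Paying for added weight with an increase in energy is due to Christiano et al. [4], and Mądry [12] used it within an interior-point method. Quadratic extensions of the logarithm appear in [3, 8]. Our estimates for a single damped step follow the pattern of [13, 15].

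### 1.1 Outline

Section 2 fixes the notation and Section 3 states the two algorithms. Section 4 studies their merit functions, and Section 5 treats proximity. The theorems are proved in Section 6, and Section 7 concludes.

## 2 Problem Formulation

Let $A\in\mathbb R^{m\times n}$ have full row rank. The primal and dual problems are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.\tag{1}$$

We call (1) *solvable* if both are feasible, and *strictly feasible* if they have feasible points with $x,z>0$. In the second case, for each $\mu>0$ there is a unique feasible triple $(x(\mu),y(\mu),z(\mu))$ with $XZe=\mu e$. Here $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The quasicentral path consists of the positive pairs $(x,z)$ with

$$Ax=b,\qquad XZe=\mu e.\tag{2}$$

A *Newton system* is a system

$$A\Delta x=e_p,\qquad A^T\Delta y+\Delta z=e_d,\qquad Z\Delta x+X\Delta z=e_c,\tag{3}$$

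with positive diagonal $X,Z$ and any right-hand side. The *Newton step* at $(x,y,z)$ uses $e_p=b-Ax$, $e_d=c-A^Ty-z$ and $e_c=\mu e-XZe$. A step of length $\alpha$ multiplies the residuals $e_p$ and $e_d$ by $1-\alpha$. Quotients of vectors are componentwise, and norms are Euclidean.

**Property 2.1.** *If two triples have the same residuals $e_p$ and $e_d$, then $(x-x')^T(z-z')=0$.*

*Proof.* The first factor lies in the null space of $A$, and the second in the range of $A^T$. □

## 3 Two Path-Following Algorithms

For $x,z>0$ put $w_i=x_iz_i/\mu$ and

$$\phi=\frac{\|e_p\|^2}{2\mu}+\sum_i\psi(w_i),\qquad \delta^2=\sum_i\frac{(w_i-1)^2}{w_i},\qquad s=\frac{\|e_p\|^2}{\mu}+\delta^2 .$$

Up to an additive constant, $\mu\phi$ is the merit function of [1]. The weighted neighborhood of [1] is $\{s\le\gamma\}$. Since $(t-1)^2/t=\psi(t)+\psi(1/t)$, we have $0\le\phi\le s$.

**Algorithm 1** (from [1])

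**Step 1.** Fix $\tau,\gamma\in(0,1)$. Choose $\mu>0$ and a triple with $x,z>0$ and $\|e_d\|\le\|e_p\|$.

**Step 2.** While $s\le\gamma$, record the current triple as an outer iterate and reduce $\mu$.

**Step 3.** Compute the Newton step. Let $\hat\alpha\in(0,\infty]$ be the step length to the boundary of $\{x,z\ge0\}$, and set $\tilde\alpha=\min(1,\tau\hat\alpha)$.

**Step 4.** Take the longest step $\alpha\in\{\tilde\alpha,\tilde\alpha/2,\dots\}$ that lowers $\phi$ by at least $10^{-4}\alpha s$. Go to Step 2.

**Remark 3.1.** The steps taken with one value of $\mu$ form an inner loop. In [1] each inner loop takes one step before its first test. Our bound then applies from the next iterate.

The second algorithm receives $\mu>0$, a vector $x^0>0$, an integer $1\le k\le n$, and numbers $K,R\ge2$. Replacing $A$ by $AX^0$ and $c$ by $X^0c/\mu$, we assume in its description and analysis that $x^0=e$ and $\mu=1$. Put

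$$a=\frac1{2K},\quad L=\lceil\log_2(12nKR)\rceil,\quad J=5L+1,\quad \eta=\frac1{384J},\quad M=\frac{2K^2}{\eta},\quad \lambda_0=\frac{2^{-2L}}M .$$

We use three convex functions of one variable.

- The function $\ell$ equals $-\ln t$ on $[a,K]$ and is continued on each side by its second-order Taylor polynomial. Thus $K^{-2}\le\ell''\le4K^2$ on $\mathbb R$.
- The function $\beta$ equals $+\infty$ for $t\le0$, equals $-\ln t-\ell(t)$ on $(0,a]$, and vanishes for $t\ge a$. On $(0,a]$ we have $\beta''=t^{-2}-a^{-2}$ and $0\le\beta\le\ln(a/t)$.
- The function $\xi$ is $\xi(t)=\eta(t-1)^2/K^2+\max(0,1-Kt)^2$.

The algorithm maintains a vector $y$, a scale $\sigma>0$ and weights $\omega_i\in(0,1]$. Let $I=\{i:\omega_i=1\}$ and define

$$P_i=\sigma\omega_i\xi,\qquad f_i=\ell+P_i\qquad(i\notin I),$$

$$P_i=\sigma(\xi+\beta),\qquad f_i=\ell+\beta+P_i\qquad(i\in I).$$

With $\zeta=A^Ty-c$, the merit function, which is to be increased, is

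$$D(y)=b^Ty+\sum_i\min_t\{f_i(t)-\zeta_it\}.\tag{4}$$

Let $x_i[y]$ be the $i$th minimizer. It is the root of a linear or quadratic equation. Set

$$h_i=1+\sigma\omega_i\quad(i\notin I),\qquad h_i=(1+\sigma)\max\big(1,a/x_i[y]\big)^2\quad(i\in I).$$

**Algorithm 2**

**Step 1.** Set $\sigma=2^{2L}$ and all $\omega_i=2^{-L}$. Let $y$ minimize $\|c-A^Ty\|$.

**Step 2.** Perform one *phase*, consisting of $kL+1$ *rounds*. A round has two parts.

(a) *Ascent.* Solve $A\operatorname{diag}(h)^{-1}A^T\Delta y=b-Ax[y]$ and put $\lambda=\big((b-Ax[y])^T\Delta y\big)^{1/2}$. If $\lambda>\lambda_0$, add $\min\big(1/M,\sqrt{1+\sigma}/\lambda\big)\Delta y$ to $y$ and repeat (a).

(b) *Reweighting.* Double $\omega_i$ for each $i\notin I$ with $x_i[y]<3/(4K)$.

**Step 3.** If $\sigma>2^{-3L}$, halve $\sigma$ and go to Step 2.

**Step 4.** Take one full Newton step from $(x[y],\,y,\,e/x[y])$ and return the result.

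**Remark 3.2.** There are $J$ phases, and every linear system solved is an instance of (3). As in [1], the dual residual is never tested. Whenever $x=x[y]$ is positive and $\lambda=0$, the pair $(x,e/x)$ satisfies (2). Before Step 4, the entries outside $I$ are allowed to be negative.

## 4 Merit Functions and Global Properties

We begin with Algorithm 1. For its Newton step put $p=\Delta x/x$ and $q=\Delta z/z$. Then $p_i+q_i=1/w_i-1$, so that

$$E:=\sum_iw_i(p_i^2+q_i^2)=\delta^2-\frac{2\Delta x^T\Delta z}{\mu},\qquad \frac{\Delta x^T\Delta z}{\mu}\le\frac{\delta^2}4.\tag{5}$$

**Property 4.1.** *If $s>\gamma$, the step accepted by Algorithm 1 satisfies $\alpha s+\alpha(1-\alpha)E\ge\tau\gamma/32$.*

*Proof.* Let $\nu^2=\|p\|^2+\|q\|^2$. Since $1/w_i\le\delta^2+2\le3s/\gamma$, we have

$$\nu^2\le3Es/\gamma\le(s+E)^2/\gamma^2 .$$

Hence $\tilde\alpha\ge\tau\gamma/(s+E)$.

For $\alpha\nu\le1/2$, the change in $\phi$ is

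$$-\alpha s+\alpha^2\frac{\|e_p\|^2/2+\Delta x^T\Delta z}{\mu}+\sum_i\big(\psi(1+\alpha p_i)+\psi(1+\alpha q_i)\big)\le-\alpha s+\alpha^2\Big(\frac s2+\nu^2\Big).$$

This is at most $-\alpha s/2$ whenever $\alpha\le\gamma/(8(s+E))$. The accepted step therefore has $\alpha(s+E)\ge\tau\gamma/16$, which gives the claim if $\alpha\le1/2$. If $\alpha>1/2$, then $\alpha s>\gamma/2$. □

**Property 4.2.** *Let $(\bar x,\bar y,\bar z)$ be feasible for (1), and put*

$$Q=\frac{(x-\bar x)^T(z-\bar z)}\mu,\qquad \chi=\sum_i\Big(\sqrt{\bar x_i\bar z_i/\mu}-1\Big)^2 .$$

*Then $Q\le2\phi+2\chi$. After a Newton step of length $\alpha$, the new value is*

$$Q^+=(1-\alpha)Q+\tfrac12\alpha(1-\alpha)(E-\delta^2).\tag{6}$$

*Proof.* The arithmetic-geometric mean inequality gives $Q\le\sum_i\big(\sqrt{w_i}-\sqrt{\bar x_i\bar z_i/\mu}\big)^2$. The first claim follows because $(\sqrt t-1)^2\le\psi(t)$.

As a function of $\alpha$, $Q^+$ is quadratic with leading coefficient $\Delta x^T\Delta z/\mu$. It equals $Q$ at $\alpha=0$, and it vanishes at $\alpha=1$ by Property 2.1. Together with (5), this gives (6). □

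We turn to Algorithm 2, assuming that (1) is strictly feasible. For a convex function $g$ write

$$B_g(u,t)=g(u)-g(t)-g'(t)(u-t)\ge0 .$$

Second derivatives below exist outside a finite set.

**Property 4.3.** *Let $g=\xi$ or $g=\xi+\beta$. For all $u,t$ in the domain of $g$,*

$$B_g(u,t)+g(u)\ge\tfrac14g(t),\qquad B_g(u,t)-\tfrac12g(u)\ge-2g(t).\tag{7}$$

*Proof.* We have $g(1)=g'(1)=0$, and $g''$ does not decrease as its argument moves away from $1$. The derivative $g'$ is an increasing bijection onto $\mathbb R$. If $v$ is its inverse, then

$$g(v(2r))=4\int_0^r\frac{r'\,dr'}{g''(v(2r'))}\le4\int_0^r\frac{r'\,dr'}{g''(v(r'))}=4g(v(r)).$$

The two left-hand sides in (7) are convex in $u$. They are minimized where $g'(u)=g'(t)/2$ and $g'(u)=2g'(t)$, respectively. At these points, drop $B_g$ and apply the displayed inequality. □

For an index set $I'$ define

$$F_{I'}(u)=c^Tu+\sum_i\ell(u_i)+\sum_{i\in I'}\beta(u_i),\qquad P(u)=\sum_iP_i(u_i).$$

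Suppose that $Au=b$ and that $F_I(u)$ is finite. With $x=x[y]$, definition (4) gives

$$F_I(u)+P(u)-D(y)=\sum_iB_{f_i}(u_i,x_i)\ge\frac{\|u-x\|^2}{2K^2}.\tag{8}$$

The strongly convex function $F_I+P$ has a unique minimizer $\hat x$ on $\{Au=b\}$, which lies in the interior of its domain. Its multiplier $\hat y$ satisfies $x[\hat y]=\hat x$. Therefore

$$V:=F_I(\hat x)+P(\hat x)=D(\hat y)=\max_yD(y).$$

Raising weights raises each $f_i$ pointwise, so $D(y)$ and $V$ are nondecreasing in $\omega$.

**Property 4.4.** *Fix $y$ and let $x=x[y]$.*

*(a) Reweighting raises $D(y)$ by at least $\sigma/64$ times the increase in $\sum_i\omega_i$.*

*(b) Halving $\sigma$ lowers $D(y)$ by at most $2P(x)$.*

*(c) If $u>0$ and $Au=b$, then $P(x)\le4\big(F_I(u)+2P(u)-D(y)\big)$.*

*Proof.* The $i$th function minimized in (4) exceeds its minimum by $B_{f_i}(t,x_i)$. This is at least $B_{P_i}(t,x_i)$, because $f_i-P_i$ is convex.

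Doubling $\omega_i$ adds at least $P_i$ to $f_i$. By the first inequality in (7), the minimum rises by at least $\sigma\omega_i\xi(x_i)/4$. Since $x_i<3/(4K)$, we have $\xi(x_i)\ge1/16$. This proves (a).

Halving $\sigma$ subtracts $P_i/2$ from $f_i$, so (b) follows from the second inequality in (7).

The first inequality in (7) also gives $P(x)\le4P(u)+4\sum_iB_{f_i}(u_i,x_i)$. Now (8) yields (c). □

## 5 Proximity to the Quasicentral Path

The number $\lambda$ is a weighted norm of the primal residual. We show that it controls $V-D(y)$. Call an ascent step *large* if $\lambda>\sqrt{1+\sigma}/(2M)$, and *small* otherwise.

**Property 5.1.** *Every ascent step raises $D$, and a large step raises it by at least $\sigma/(8M^3)$. Each execution of Step 2(a) terminates and contains $O(M^2L)$ small steps. At its end,*

$$V-D(y)\le2^{-4L},\qquad \|x[y]-\hat x\|\le\frac1{4K}.\tag{9}$$

*Proof.* For $i\in I$ and $t<a$ we have $f_i''(t)=t^{-2}+\sigma(t^{-2}-4K^2+\xi'')$, where $2K^2\le\xi''\le3K^2$. Hence

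$$\frac{1+\sigma}{2t^2}\le f_i''(t)\le\frac{1+\sigma}{t^2}.\tag{10}$$

In the other cases $f_i''=\ell''+\sigma\omega_i\xi''$. Thus in every case

$$\frac{2\eta}{K^2}h_i\le f_i''(x_i[y])\le4K^2h_i.\tag{11}$$

Put $\rho=\sqrt{1+\sigma}$ and $|v|^2=\sum_i(A^Tv)_i^2/h_i$. Suppose that $y$ moves by $v$, with $|v|\le\rho$. For $i\in I$, the number $\zeta_i$ then moves by at most $\rho^2\max(1,a/x_i)$.

Since $dx_i/d\zeta_i=1/f_i''$, inequality (10) shows that $\max(1,a/x_i)$ is a Lipschitz function of $\zeta_i$ with constant $2a/\rho^2\le1/(2\rho^2)$. Each $h_i$ therefore changes by a factor of at most four. We have $\nabla D=b-Ax[y]$, and integrating (11) gives

$$-\frac M2|v|^2\le D(y+v)-D(y)-\nabla D(y)^Tv\le-\frac{|v|^2}{2M}\qquad(|v|\le\rho).\tag{12}$$

Moreover $|\Delta y|=\lambda$, $\nabla D^T\Delta y=\lambda^2$ and $\nabla D^Tv\le\lambda|v|$.

By the lower bound in (12), a step gains at least $\tfrac12\lambda^2\min(1/M,\rho/\lambda)$. For a large step this is at least $\rho^2/(8M^3)$.

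Now let $\lambda\le\rho/(2M)$. The upper bound in (12) gives $D(y+v)\le D(y)$ for $|v|=\rho$, and concavity extends this to $|v|\ge\rho$. Maximizing the upper bound inside the ball yields

$$V-D(y)\le M\lambda^2/2.\tag{13}$$

A small step gains at least $\lambda^2/(2M)$, so it multiplies $V-D$ by at most $1-M^{-2}$. Before any small step that is actually taken,

$$\lambda_0^2/(2M)\le V-D\le\rho^2/(8M).$$

Hence there are at most $1+M^2\ln(\rho^2/\lambda_0^2)=O(M^2L)$ small steps. There are finitely many large steps because $D\le V$.

At termination $\lambda\le\lambda_0$, and (13) gives the first inequality in (9). The second follows from (8) with $u=\hat x$, since $2^L\ge12K$. □

**Property 5.2.** *Let $\mu=1$ and $\|x/x(\mu)-e\|\le1/6$. The full Newton step from $(x,y,e/x)$ gives a strictly feasible triple with $s\le1/12$ and duality gap at most $n$.*

*Proof.* Put $p=\Delta x/x$ and $u=x(\mu)/x$. The new triple has zero residuals, with $x_i^+=x_i(1+p_i)$ and $z_i^+=(1-p_i)/x_i$. Comparing it with the central point in Property 2.1 gives

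$$\big(p-(u-e)\big)^T\big(p-(e-e/u)\big)=0 .$$

So $p$ lies on the sphere that has $u-e$ and $e-e/u$ as the ends of a diameter. Therefore

$$\|p\|\le\|u-e\|+\|e-e/u\|\le\tfrac15+\tfrac16<\tfrac12 .$$

It follows that $x^+,z^+>0$ and $x_i^+z_i^+=1-p_i^2\le1$. Finally $s=\sum_ip_i^4/(1-p_i^2)\le1/12$. □

## 6 Global Convergence Theory

We first strengthen the two theorems of [1] for Algorithm 1 itself.

**Theorem 6.1.** *Let $(\bar x,\bar y,\bar z)$ be any feasible triple of (1). Consider an inner loop of Algorithm 1 that starts at a positive pair $(x^0,z^0)$, with values $\phi_0$ and $Q_0$. It ends after at most*

$$C\Big(\phi_0+\max(0,-Q_0)+\chi\ln(2+\phi_0)\Big)\tag{14}$$

*Newton steps, where $C$ depends only on $\tau$ and $\gamma$.*

*Proof.* Suppose that $N$ steps are taken, so that $s_j>\gamma$ for $j<N$. Step 4 gives $\sum_{j<N}\alpha_js_j\le10^4\phi_0$. Since $s_j\ge(\gamma+\phi_j)/2$, it also gives

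$$\gamma+\phi_{j+1}\le\big(1-\tfrac12 10^{-4}\alpha_j\big)(\gamma+\phi_j).$$

Hence $\sum_{j<N}\alpha_j\le2\cdot10^4\ln(1+\phi_0/\gamma)$.

By Property 4.2 and $\phi_j\le s_j$,

$$\alpha_j(1-\alpha_j)E_j\le2(Q_{j+1}-Q_j)+\alpha_j(5s_j+4\chi).$$

We insert this in Property 4.1 and sum over $j$. Using $Q_N\le2\phi_0+2\chi$, we obtain

$$\frac{\tau\gamma}{32}N\le4\phi_0+4\chi-2Q_0+6\sum_{j<N}\alpha_js_j+4\chi\sum_{j<N}\alpha_j .$$

This implies (14). □

**Comment 6.1.** If (1) is strictly feasible, take the central point as the reference triple. Then $\chi=0$ and

$$-Q_0=\sum_i\Big(\frac{x_i^0}{x_i(\mu)}-1\Big)\Big(1-\frac{z_i^0}{z_i(\mu)}\Big).$$

So (14) involves only the initial merit value and the relative errors. If (1) is merely solvable, take an optimal triple. Then $\chi=n$ and $-Q_0\le(\bar z^Tx^0+\bar x^Tz^0)/\mu$.

The steps of an inner loop do not depend on $\gamma$. Letting $\gamma\downarrow0$ shows that $\phi\to0$ when the proximity test is switched off. This gives [1, Theorem 6.1] for solvable problems without assuming bounded iterates.

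**Theorem 6.2.** *Run Algorithm 1 with any sequence of positive parameters $\mu$ decreasing to zero. All inner loops terminate if and only if (1) is solvable. In that case, the distance from the outer iterates to the primal-dual solution set is $O(\sqrt\mu)$, with a constant depending on the data and the start.*

*Proof.* At an outer iterate, $s\le\gamma$ gives $x^Tz\le3n\mu$ and $\|e_d\|\le\|e_p\|\le\sqrt\mu$. If all inner loops terminate, the residuals tend to zero. Since polyhedral cones are closed, both problems in (1) are then feasible. The converse follows from Theorem 6.1.

Let $(x^*,y^*,z^*)$ be optimal, and let $(x^0,y^0,z^0)$ be the start of the whole run. The residuals of an outer iterate are $\theta$ times the initial ones, with $\theta=O(\sqrt\mu)$. For a feasible start we take $\theta=0$.

As in [9, 11], compare the iterate with

$$(\tilde x,\tilde y,\tilde z)=\theta(x^0,y^0,z^0)+(1-\theta)(x^*,y^*,z^*).$$

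Property 2.1 gives

$$(1-\theta)\big(x^Tz^*+z^Tx^*\big)\le x^Tz+\tilde x^T\tilde z=O(\mu+\theta).$$

The solution set is the polyhedron of feasible triples with $x^Tz^*+z^Tx^*\le0$. By Hoffman's theorem [7], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. That violation is $O(\sqrt\mu)$. □

We now prove the main result.

**Assumption 6.1.** *Problem (1) is strictly feasible, and*

$$x_i^0/R\le x_i(\mu)\le Kx_i^0\qquad(i=1,\dots,n).$$

*The set $T=\{i:x_i(\mu)<x_i^0/K\}$ has at most $k$ elements.*

The set $T$ is not given to the algorithm, and $x^0$ need not satisfy $Ax^0=b$.

**Theorem 6.3.** *Under Assumption 6.1, Algorithm 2 solves*

$$O\big(K^6\,k\,\log^5(nKR)\big)$$

*Newton systems, where the constant is absolute. It returns a strictly feasible primal-dual triple with $s\le1/12$ and $c^Tx-b^Ty\le n\mu$.*

*Proof.* We work in the scaling of Section 3. Write $u=x(\mu)$ and $F^*=c^Tu-\sum_i\ln u_i$. Since $u_i\le K$, we have $F_I(u)\le F^*$ for every $I$.

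The convex function $F_{I\cup T}$ has value $F^*$ at $u$. Its gradient there is $c-e/u$, which lies in the range of $A^T$. Therefore

$$F_{I\cup T}(x)\ge F^*\qquad\text{whenever }Ax=b.\tag{15}$$

We follow the quantities

$$\Omega=\sum_i\omega_i,\qquad \pi=\frac{P(u)}\sigma,\qquad d=\frac{F^*-D(y)}\sigma .$$

The first two depend only on the weights and never decrease. The third never increases within a phase.

For $i\notin T$ we have $\xi(u_i)\le\eta$ and $\beta(u_i)=0$. For $i\in T$ we have $\xi(u_i)\le2$ and $\beta(u_i)\le\ln R$. With $\kappa=k(2+\ln R)$, these facts and (8) give

$$\pi\le\eta\Omega+\kappa,\qquad d\ge-\pi.\tag{16}$$

*Part 1: in every phase, $d\le2\pi+1$ from the end of the first ascent onward.*

Consider the first phase. The choice of $y$ in Step 1 gives $\|\zeta\|\le\|e/u\|\le\sqrt nR$. Hence

$$F^*-b^Ty=-\zeta^Tu-\sum_i\ln u_i\le nKR+n\ln R .$$

We also have $f_i(t)\ge\ell(t)\ge1-t+(t-1)^2/(2K^2)$, so that

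$$D(y)-b^Ty\ge-\sum_i\big(|\zeta_i|+K^2(1+\zeta_i^2)\big).$$

Thus $F^*-D(y)\le5nK^2R^2\le2^{2L}$, and $d\le1$ from the start.

Now consider a phase with scale $\sigma$ that is followed by another. Each weight is doubled at most $L$ times. So among the $kL+1$ rounds of this phase there is one in which no weight indexed by $T$ is doubled. The algorithm does not need to know which round this is.

Let $I$, $P$, $\pi$, $\hat x$ and $\hat y$ refer to the ascent of that round. For $i\in T\setminus I$ we have $x_i[y]\ge3/(4K)$ at the end of the ascent. By (9), $\hat x_i\ge a$, and so $\beta(\hat x_i)=0$. Then (15) gives

$$F_I(\hat x)=F_{I\cup T}(\hat x)\ge F^* .$$

Since $F_I(\hat x)+P(\hat x)\le F_I(u)+P(u)\le F^*+\sigma\pi$, it follows that $P(\hat x)\le\sigma\pi$.

Apply Property 4.4(b) at $\hat y$. With the weights of this round and the scale $\sigma/2$, the maximum of $D$ is at least

$$F_I(\hat x)+P(\hat x)-2P(\hat x)\ge F^*-\sigma\pi .$$

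Later reweightings can only increase this maximum and $\pi$. The next phase, with scale $\sigma'=\sigma/2$, therefore begins with $V\ge F^*-2\sigma'\pi$. Since $\sigma'\ge2^{-3L}$, inequality (9) gives $d\le2\pi+1$ after its first ascent. Monotonicity preserves this for the rest of the phase.

*Part 2: $\pi\le3\kappa$ throughout.*

Let $\bar\Omega$ and $\bar\pi$ be the final values of $\Omega$ and $\pi$. All reweightings of a phase occur after its first ascent. By Part 1 and (16), they can lower $d$ by at most $3\bar\pi+1$ in total.

By Property 4.4(a), a phase therefore raises $\Omega$ by at most

$$64(3\bar\pi+1)\le192\eta\bar\Omega+256\kappa .$$

Initially $\Omega\le1$. Summing over the $J$ phases and using $\eta=1/(384J)$, we get

$$\bar\Omega\le1+\tfrac12\bar\Omega+256J\kappa .$$

Hence $\eta\bar\Omega\le2\kappa$, and (16) gives $\bar\pi\le3\kappa$. In particular, $d\le7\kappa$ at the end of every phase.

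*Part 3: the number of systems.*

At the end of a phase, Property 4.4(c) gives

$$P(x[y])\le4\sigma(d+2\pi)\le52\kappa\sigma .$$

By Property 4.4(b), the next phase begins with $d\le2(7\kappa+104\kappa)=222\kappa$. Since $d\ge-3\kappa$ always, Property 5.1 shows that a phase contains $O(M^3\kappa)$ large steps in all its rounds together.

Each round also uses $O(M^2L)$ small steps and one system for its final test. Steps 1 and 4 use one system each. Now $J=O(L)$, $M=O(K^2L)$ and $\kappa=O(kL)$, so the total is

$$O\big(J(M^3\kappa+kL\cdot M^2L)\big)=O(K^6kL^5).$$

*Part 4: the output.*

At the end of the last phase, $\sigma\le(12nKR)^{-3}$. We also have $\kappa\le2nR$. Inequality (8) then gives

$$\|x[y]-u\|^2\le2K^2\sigma(d+\pi)\le20K^2\kappa\sigma\le\frac1{36R^2}.$$

Since $u_i\ge1/R$, it follows that $\|x[y]/u-e\|\le1/6$. Property 5.2 applies to Step 4. Undoing the scaling preserves feasibility and $s$, and multiplies the gap by $\mu$. □

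**Comment 6.2.** Suppose that every step of a method satisfies $\|\Delta x/x\|\le1/2$. Then each step moves the vector $\ln x$ by at most one. From $x^0=2x(\mu)$, such a method needs $\Omega(\sqrt n)$ steps to bring $\ln x$ within a bounded distance of $\ln x(\mu)$. The same holds if $k$ entries of $x^0$ are enlarged further, up to $R\,x_i(\mu)$. Theorem 6.3 gives $O(k\log^5(nR))$ systems for all these starts.

**Comment 6.3.** The parameters need not be known. Let $k$, $K$ and $\log_2R$ range over powers of two, with $k$ capped at $n$. Run the algorithm for these triples in increasing order of the bound, abandon any run that exceeds its bound, and check the conclusions of Theorem 6.3 on each output. If $N$ is the bound for the true parameters, this takes $O(\log^3N)$ runs of $O(N)$ systems each.

## 7 Conclusions

For the algorithm of Argáez, Mendez and Velázquez, solvability can replace the assumption of bounded iterates, and every inner loop obeys the explicit bound (14). For strictly feasible problems, a reweighted inner loop reaches the neighborhood of the central path from any constant-factor guess with $k$ overestimated entries. Its number of Newton systems is linear in $k$ and polylogarithmic in the dimension and in the size of the overestimates.

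Entries that are much too small enter the bound polynomially, through $K$. If their positions are known, they can be raised to an upper bound and counted in $k$. We leave open whether unknown errors in both directions can be handled at polylogarithmic cost. We have not optimized the constants or the logarithmic powers, and we report no numerical experiments.
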